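\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\oD}{\overline D}
\newcommand{\uD}{\underline D}
\newcommand{\C}{\mathbb C}
\allowdisplaybreaks

\title{Linear Time-Invariant Control of First-order Hyperbolic PIDEs
with Unknown Bounded Input Delay\\ Using Finitely Many Actuator-State Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Summary.}
We consider a first-order hyperbolic partial integro-differential equation (PIDE) with known continuous coefficients and an unknown constant input delay $D\in(0,\oD]$. The bound $\oD$ is known and may be arbitrarily large. The existing delay-adaptive design measures the whole plant and actuator states and gives no convergence rate. We show that adaptation is unnecessary. One finite-dimensional linear time-invariant (LTI) controller gives global exponential input-to-state stability with any prescribed rate $\sigma$, uniformly in $D$. It reads one boundary value of the plant and $N$ equally spaced values of the actuator state. It suffices that $N\ge3\Theta_\sigma\oD$, where $\Theta_\sigma$ is an explicit function of $\sigma$ and the open-loop poles. For uniform stabilization with no prescribed rate, this count is optimal up to an absolute factor among LTI laws with equally spaced sensors. If the only pole in the closed right half-plane is a simple pole $\lambda>0$, the supremal delay bound for such laws is exactly $2N/\lambda$. For a plant with a pole in the open right half-plane, every placement of the sensors requires $N$ to grow at least linearly in $\oD$.

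\medskip
\noindent\textbf{Keywords:} first-order hyperbolic PIDE, unknown input delay, delay margin, output feedback, backstepping

\section{Introduction}

Transport with recirculation, as in heat exchangers, pipelines and road traffic, is modelled by first-order hyperbolic PIDEs. The control often reaches such a process through a second transport whose travel time is poorly known. When the process is unstable, a wrong value of this time can destabilize the loop.

Krstic and Smyshlyaev \cite{KS} stabilized these PIDEs by backstepping and treated an input delay as a transport PDE, whose state is called the actuator state. Known delays are compensated in \cite{SW}, and known concurrent input and state delays in \cite{ZQ26}. For $2\times2$ hyperbolic systems, a delay compensator tolerates a small error in the assumed delay \cite{ZQ23}.

Large uncertainty in the delay has mainly been met by adaptation. For ODE plants, Bresch-Pietri and Krstic \cite{BK} obtained global stability when the actuator state is measured and local stability when it is not; see \cite{BKS,ZWL} for recent developments. Wang, Qi and Krstic \cite{WQK} treated the PIDE studied here. They assume known bounds $0<\uD\le D\le\oD$, a small adaptation gain, and measurement of the whole plant state $u$ and actuator state $v$. Their Theorem~1 bounds $\|u\|^2+\|v\|^2+(D-\hat D)^2$, where $\hat D$ is the delay estimate, by an exponential function of its initial value. It also asserts uniform convergence of $u$ and $v$ to zero, with no rate. For a $2\times2$ hyperbolic PDE--ODE cascade, Wang and Diagne \cite{WD} obtained finite-time identification of the delay and exponential regulation with an event-triggered least-squares identifier. They too use both bounds and the full state.

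There is a good reason to adapt. Middleton and Miller \cite{MM} proved that an LTI controller fed by the output of a rational plant with a pole $\lambda>0$ has delay margin at most $2/\lambda$, and that this is tight in basic cases. Lower bounds on the achievable margin are given in \cite{QZC}. For ODE plants, periodic controllers escape this limit \cite{MD}.

In this paper we show that a few point values of the actuator state remove the limit while the controller remains LTI. The idea is a binomial identity. Suppose that a loop with characteristic function $\alpha(s)+\beta(s)e^{-s\tau}$ is stable for all short delays $\tau$. In the expansion of
\[
\bigl(\alpha(s)+\beta(s)e^{-sD/N}\bigr)^N,
\]
every term but the last contains the factor $\alpha$, which carries the unstable poles. These terms can be generated from the input and from $N-1$ interior values of the actuator state, without knowing $D$. The last term contains the full delay and is generated through the plant. A similar power occurs in chain observers and sequential predictors \cite{GMP,Naj}, where the controller builds the delay $D/N$ from a known $D$. Here the actuator supplies it.

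The main contributions are the following.

(1) Theorem~\ref{thm1} strengthens the stabilization result of \cite{WQK} for the same plant. It needs no lower bound on the delay and only $N+1$ scalar measurements. It gives an estimate that is linear in the initial energy, decays at any prescribed rate, is uniform in $D$, and allows sensor noise and an input disturbance. The same controller tolerates a sufficiently slow drift of the delay over all of $(0,\oD]$ (Corollary~\ref{cor}).

(2) Theorem~\ref{thm2} bounds from below the number of sensors needed by any uniformly stabilizing LTI law, even an infinite-dimensional one that reads the whole plant state. For equally spaced sensors and no prescribed rate, the bound matches the design up to an absolute factor for every plant. It matches exactly when the only pole in the closed right half-plane is simple and positive.

Section~\ref{s2} states the problem and Section~\ref{s3} constructs the controller. Section~\ref{s4} proves stability and well-posedness. Section~\ref{s5} treats the necessary number of sensors. Section~\ref{s6} gives an example and Section~\ref{s7} concludes.

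\textbf{Notation:} $\|\cdot\|$ is the norm of $L^2(0,1)$, and a hat on a signal denotes its Laplace transform over $t>0$. We write $\C_\sigma=\{s:\Re s\ge-\sigma\}$. The space $H^\infty$ consists of the bounded holomorphic functions on $\Re s>0$. The letter $c$ denotes a constant that may change from line to line.

\section{Problem statement and backstepping transformation}\label{s2}

Let $g$ and $f$ be known real continuous functions on $[0,1]$ and on $\mathcal T=\{0\le y\le x\le1\}$, respectively. For $0<x<1$ and $t>0$, consider
\begin{align}
u_t(x,t)&=u_x(x,t)+g(x)u(0,t)+\int_0^xf(x,y)u(y,t)\dd y,\label{pide}\\
u(1,t)&=v(0,t)+\eta_{N+1}(t),\label{bc}\\
Dv_t(x,t)&=v_x(x,t),\qquad v(1,t)=U(t),\label{line}
\end{align}
with initial data $u_0,v_0\in L^2(0,1)$. For an integer $N\ge1$, the measurements are
\begin{equation}\label{meas}
y_0(t)=u(0,t)+\eta_0(t),\qquad y_j(t)=v(1-j/N,t)+\eta_j(t),\quad j=1,\dots,N.
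\end{equation}
The disturbance $\eta=(\eta_0,\dots,\eta_{N+1})$ is locally square integrable. For $\eta=0$, \eqref{pide}--\eqref{line} is the cascade of \cite{WQK}.

Solutions are understood along characteristics. Thus $u\in C(\mathbb R_+;L^2(0,1))$ is absolutely continuous and satisfies \eqref{pide} on almost every line $x+t=\text{const}$. Its initial and boundary values are the end values on these lines, and $u(0,\cdot)\in L^2_{\rm loc}$. If $U$ is extended to $(-D,0)$ by $U(D(x-1))=v_0(x)$, then
\begin{equation}\label{vU}
v(x,t)=U(t+D(x-1)).
\end{equation}

We use the inverse backstepping transformation of \cite{KS} to turn \eqref{pide} into an integral delay equation, in the spirit of \cite{KK}. Let $l$ be the continuous solution on $\mathcal T$ of
\begin{equation}\label{kernel}
l(x,y)=-g(x-y)-\int_0^y\Bigl(f(x-y+r,r)+\int_r^{x-y+r}f(x-y+r,\xi)\,l(\xi,r)\dd\xi\Bigr)\dd r .
\end{equation}
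It exists because the $k$th term of the successive approximation series is at most $c(\|f\|_\infty y)^k/k!$. The Volterra operator
\[
(\mathcal Lw)(x)=w(x)+\int_0^xl(x,y)w(y)\dd y
\]
is boundedly invertible on $L^2(0,1)$. Put $a(r)=l(1,1-r)$.

\begin{lemma}\label{lem1}
Given $u_0\in L^2(0,1)$ and $u(1,\cdot)\in L^2_{\rm loc}$, equation \eqref{pide} has exactly one solution. It is $u(\cdot,t)=\mathcal Lw(\cdot,t)$ with $w(x,t)=W(t+x-1)$, where $W(x-1)=(\mathcal L^{-1}u_0)(x)$ for $0<x<1$ and
\begin{equation}\label{renew}
W(t)+\int_0^1a(r)W(t-r)\dd r=u(1,t),\qquad t>0.
\end{equation}
In particular, $u(0,t)=W(t-1)$.
\end{lemma}

\begin{proof}
The Volterra equation \eqref{renew} has a unique solution in $L^2_{\rm loc}$. On the line $x+t=t_0$ the proposed solution is
\[
u=W(t_0-1)+\int_0^xl(x,x-r)W(t_0-1-r)\dd r ,
\]
and it has the required end values. By \eqref{kernel}, its derivative in $x$ along this line is
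\[
-g(x)W(t-1)-\int_0^x\Bigl(f(x,y)+\int_y^xf(x,\xi)l(\xi,y)\dd\xi\Bigr)w(y,t)\dd y .
\]
By Fubini's theorem this equals $-g(x)u(0,t)-\int_0^xf(x,y)u(y,t)\dd y$, which is \eqref{pide}. A solution with zero data satisfies $|u(x,t)|\le c\int_0^t(|u(0,r)|+\|u(\cdot,r)\|)\dd r$, including at $x=0$. It therefore vanishes by Gronwall's inequality.
\end{proof}

The transfer function from $u(1,\cdot)$ to $u(0,\cdot)$ is thus $e^{-s}/p(s)$, where
\[
p(s)=1+\int_0^1a(r)e^{-sr}\dd r .
\]
The zeros of $p$ are the open-loop poles. Fix $\sigma\ge0$. The function $p$ is entire and real on $\mathbb R$, and $p(s)\to1$ as $|s|\to\infty$ in $\C_\sigma$ by the Riemann--Lebesgue lemma. So it has finitely many zeros $\lambda_1,\dots,\lambda_n$ in $\C_\sigma$, listed with multiplicity. Define
\begin{equation}\label{Theta}
d(s)=\prod_{k=1}^n(s-\lambda_k),\qquad
\rho=\max_k|\lambda_k|,\qquad
\Theta_\sigma=\rho+\sum_{k=1}^n(\Re\lambda_k+\sigma),
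\end{equation}
with $d=1$ and $\rho=\Theta_\sigma=0$ if $n=0$.

\section{Design of a linear time-invariant feedback control}\label{s3}

\begin{assumption}\label{as}
A number $\oD$ with $0<D\le\oD$ is known.
\end{assumption}

\subsection{Design for a short delay}

Call real polynomials $(\alpha,\beta)$ an \emph{admissible pair for} $\bar\tau$ if $\alpha$ is a monic multiple of $d$, $\deg\beta<\deg\alpha$ (or $\beta=0$), and
\[
\alpha(s)+\beta(s)e^{-s\tau}\ne0\qquad\text{for all }s\in\C_\sigma,\ 0\le\tau\le\bar\tau .
\]
Part (i) of the next lemma is a small-gain argument of the kind used in \cite{QZC}. Part (ii) is a form of the tightness result of \cite{MM}. We prove both in the form needed here.

\begin{lemma}\label{lem2}
An admissible pair for $\bar\tau$ exists in each of the following cases:
\begin{itemize}
\item[(i)] $2\Theta_\sigma\bar\tau e^{\sigma\bar\tau}<1$, which holds if $3\Theta_\sigma\bar\tau\le1$;
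\item[(ii)] $\sigma=0$, $n=1$, $\lambda_1=\lambda>0$ and $\bar\tau<2/\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $n=0$, take $(1,0)$. Otherwise let $\varepsilon>0$ and put
\[
\kappa_k=2(\Re\lambda_k+\sigma)+\varepsilon,\quad \kappa=\sum_k\kappa_k,\quad
\tilde d(s)=\prod_k(s-\lambda_k+\kappa_k),\quad T=1-d/\tilde d .
\]
The polynomial $\tilde d$ is real, and $|s-\lambda_k|<|s-\lambda_k+\kappa_k|$ on $\C_\sigma$. Hence $\tilde d\neq0$ and $|T|\le2$ there. Since $|1-\prod z_k|\le\sum|1-z_k|$ when all $|z_k|\le1$, we also have $|T(s)|\le\kappa/(|s|-\rho)$ for $s\in\C_\sigma$ with $|s|>\rho$. Use the first bound for $|s|\le\rho+\kappa/2$ and the second otherwise. This gives
\[
|sT(s)|\le2\rho+\kappa=2\Theta_\sigma+n\varepsilon\qquad\text{on }\C_\sigma .
\]
Take $\alpha=d$ and $\beta=\tilde d-d$. Then $\alpha+\beta e^{-s\tau}=\tilde d\,[1-T(1-e^{-s\tau})]$, and $|1-e^{-s\tau}|\le|s|\tau e^{\sigma\tau}$ on $\C_\sigma$. So the pair is admissible for small $\varepsilon$. Finally, $\Theta_\sigma\ge\sigma$ when $n\ge1$, so $3\Theta_\sigma\bar\tau\le1$ implies $2\Theta_\sigma\bar\tau e^{\sigma\bar\tau}\le\frac23e^{1/3}<1$.

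(ii) After scaling $s$ and $\tau$, we may take $\lambda=1$. For $0<\varepsilon<1$ let
\begin{equation}\label{pair}
\alpha=(s-1)(s+1/\varepsilon),\qquad \beta=\mu(s+1)/\varepsilon,\qquad\mu=\sqrt{1+\varepsilon^4}.
\end{equation}
The polynomial $\varepsilon(\alpha+\beta)=\varepsilon s^2+(1-\varepsilon+\mu)s+\mu-1$ is Hurwitz. If $\alpha+\beta e^{-s\tau}$ vanishes at $s=i\omega$, comparison of moduli gives $\omega=\pm\varepsilon$. Comparison of arguments then gives
\[
\tau\ge\tau_\varepsilon:=(2\arctan\varepsilon-\arctan\varepsilon^2)/\varepsilon .
\]
The zeros in $\C_0$ lie in a disc independent of $\tau$. By Rouch\'e's theorem there are none for $0\le\tau<\tau_\varepsilon$. It remains to note that $\tau_\varepsilon\to2$ as $\varepsilon\to0$.
\end{proof}

\subsection{Target characteristic function for the unknown long delay}

Put $z=1/(s+\sigma+1)$. We seek a law $R\hat U+\sum_{j=0}^NC_j\hat y_j=0$ whose coefficients are polynomials in $z$. As Section~\ref{s41} shows, the characteristic function of the loop is then
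\begin{equation}\label{Delta}
\Delta_D(s)=p\Bigl(R+\sum_{j=1}^NC_je^{-sjD/N}\Bigr)+C_0e^{-s}e^{-sD}.
\end{equation}

\begin{lemma}\label{lem3}
Let $(\alpha,\beta)$ be admissible for $\oD/N$. There are real polynomials $R,C_0,\dots,C_N$ in $z$, with constant terms $1,0,\dots,0$, and numbers $\delta>0$ and $\sigma'\in(\sigma,\sigma+\frac12]$ such that
\begin{equation}\label{low}
|\Delta_D(s)|\ge\delta\qquad\text{for all }s\in\C_{\sigma'},\ 0\le D\le\oD .
\end{equation}
\end{lemma}

\begin{proof}
If a polynomial $Q(s)$ has degree at most $k$, then $z^kQ(s)$ is a polynomial in $z$ whose constant term is the coefficient of $s^k$ in $Q$. Let $m=\deg\alpha$. Since $d$ divides $\alpha$, the functions
\[
R=z^{Nm-n}\frac{\alpha^N}{d},\qquad
C_j=\binom Njz^{Nm-n}\frac{\alpha^{N-j}\beta^j}{d},\quad1\le j\le N-1,
\]
have the required form. The function $p_0=p/(z^nd)$ is entire, has no zero in $\C_\sigma$, and tends to $1$ at infinity there. With $\psi=p_0z^{Nm}\beta^N$, the binomial theorem gives
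\begin{equation}\label{binom}
\Delta_D=p_0z^{Nm}\bigl(\alpha+\beta e^{-sD/N}\bigr)^N+\bigl(pC_N+C_0e^{-s}-\psi\bigr)e^{-sD}.
\end{equation}
The first term is the target. It is continuous and nonzero on $\C_\sigma\times[0,\oD]$ and tends to $1$ as $|s|\to\infty$, uniformly in $D$. Its modulus is therefore at least $4\delta$ for some $\delta>0$.

We now make the second term small. Let $S(s)$ be the polynomial of degree less than $n$ that interpolates $z^{-n}e^s\psi$ at $\lambda_1,\dots,\lambda_n$, with multiplicities ($S=0$ if $n=0$). It is real by uniqueness. Set $C_0=z^nS$. Then
\[
C_N^*=(\psi-C_0e^{-s})/p
\]
is holomorphic near $\C_\sigma$, is real for real $s$, and tends to $0$ at infinity in $\C_\sigma$. The map $s\mapsto z$ sends $\C_\sigma\cup\{\infty\}$ onto the disc $|z-\frac12|\le\frac12$. As a function of $z$, $C_N^*$ is continuous on this disc, holomorphic inside, and zero at $z=0$. Dilating about $\frac12$ and truncating the Taylor series approximates it uniformly by real polynomials. Subtracting their values at $z=0$ preserves the convergence. So we can choose $C_N$ with zero constant term and
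\[
e^{\sigma\oD}\sup_{\C_\sigma}|p\,(C_N-C_N^*)|\le2\delta .
\]
By \eqref{binom}, $|\Delta_D|\ge2\delta$ on $\C_\sigma$. The derivative $\Delta_D'$ is bounded on $\C_{\sigma+1/2}$, uniformly in $D\in[0,\oD]$. Hence \eqref{low} holds for $\sigma'$ close enough to $\sigma$.
\end{proof}

\subsection{The control law}

Write $R=1+\sum_{k=1}^LR_kz^k$ and $C_j=\sum_{k=1}^LC_{jk}z^k$ with $L\ge1$. The controller has state $\chi\in\mathbb R^L$ and is given, with $\chi_{L+1}=0$, by
\begin{equation}\label{ctrl}
\dot\chi_k=-(\sigma+1)\chi_k+\chi_{k+1}-R_k\chi_1-\sum_{j=0}^NC_{jk}y_j,\quad k=1,\dots,L,\qquad U=\chi_1 .
\end{equation}
Taking transforms and eliminating $\hat\chi_2,\dots,\hat\chi_L$ gives
\begin{equation}\label{ctrlhat}
R\hat U+\sum_{j=0}^NC_j\hat y_j=\sum_{k=1}^Lz^k\chi_k(0).
\end{equation}

\begin{remark}
The coefficients in \eqref{ctrl} are computed once from $f,g,\sigma,\oD$ and $N$. The controller contains no delay element and forms no estimate of $D$. We do not optimize its order $L$ or the constant $M$ below, and both may be large.
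\end{remark}

\section{The global exponential stability of the closed-loop system}\label{s4}

\begin{theorem}\label{thm1}
Let Assumption~\ref{as} hold and let $\sigma\ge0$. Let $N\ge1$ be such that an admissible pair for $\oD/N$ exists, as is the case whenever
\[
N\ge3\Theta_\sigma\oD .
\]
Consider the plant \eqref{pide}--\eqref{line} with the measurements \eqref{meas} and the controller \eqref{ctrl}. There are $M\ge1$ and $\sigma'>\sigma$ with the following property. For every $D\in(0,\oD]$, all $u_0,v_0\in L^2(0,1)$, $\chi(0)\in\mathbb R^L$ and $\eta\in L^2_{\rm loc}$, the closed loop has a unique solution, and
\begin{equation}\label{iss}
\Psi(t)\le Me^{-2\sigma't}\Psi(0)+M\int_0^te^{-2\sigma'(t-r)}|\eta(r)|^2\dd r,\qquad t\ge0,
\end{equation}
where
\[
\Psi(t)=\|u(\cdot,t)\|^2+\|v(\cdot,t)\|^2+|\chi(t)|^2 .
\]
Moreover, if $\eta=0$ and $t>1+D$, then $u(\cdot,t)$ and $v(\cdot,t)$ are continuous and
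\begin{equation}\label{sup}
\max_{x\in[0,1]}|u(x,t)|^2+\max_{x\in[0,1]}|v(x,t)|^2\le Me^{-2\sigma't}\Psi(0).
\end{equation}
\end{theorem}

The sufficient condition on $N$ is Lemma~\ref{lem2}(i). The rest of the proof has three steps.
\begin{itemize}
\item The bound \eqref{low} gives weighted $L^2$ estimates of $W$ and $U$, and these give \eqref{iss}.
\item Equation \eqref{renew} upgrades \eqref{iss} to \eqref{sup}.
\item A contraction argument, independent of the first two steps, gives existence and uniqueness and justifies the Laplace transforms.
\end{itemize}
We write \eqref{ctrl} as $\dot\chi=J\chi+q$. Here $J$ is a Jordan block with eigenvalue $-\sigma-1$, and $q$ is a fixed linear function of $U,y_0,\dots,y_N$.

\subsection{Global exponential stability}\label{s41}

Take $\sigma'$ from Lemma~\ref{lem3}. In this subsection and the next, $c$ does not depend on $D$, $t$ or the data. Fix $t$. By causality we may set $\eta(r)=0$ for $r>t$. Put
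\[
\|\phi\|_*^2=\int_0^\infty e^{2\sigma'r}|\phi(r)|^2\dd r,\qquad\mathcal E=\Psi(0)+\|\eta\|_*^2 .
\]
By the Paley--Wiener theorem, multiplying $\hat\phi$ by a bounded holomorphic function on $\Re s>-\sigma'$ multiplies $\|\phi\|_*$ by at most the supremum of its modulus.

For $0\le h\le1$, the transform of $W(\cdot-h)$ is $e^{-sh}\hat W$ plus the transform of a piece of the initial data. This piece has $\|\cdot\|_*$-norm at most $e^{\sigma'}\|\mathcal L^{-1}u_0\|$. The same holds for $U(\cdot-h)$ with $0\le h\le D$, and the bound is then $e^{\sigma'\oD}\oD^{1/2}\|v_0\|$. Also, each $z^k$, $k\ge1$, is the transform of a function with finite $\|\cdot\|_*$-norm. So \eqref{bc}, \eqref{meas}, \eqref{vU}, \eqref{renew} and \eqref{ctrlhat} give, for large $\Re s$,
\[
\begin{pmatrix}p&-e^{-sD}\\[2pt] C_0e^{-s}&R+\sum_{j=1}^NC_je^{-sjD/N}\end{pmatrix}
\begin{pmatrix}\hat W\\ \hat U\end{pmatrix}
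=\begin{pmatrix}\hat\phi_1\\ \hat\phi_2\end{pmatrix},
\qquad\|\phi_1\|_*^2+\|\phi_2\|_*^2\le c\,\mathcal E .
\]
The entries of the matrix are bounded on $\C_{\sigma'}$ uniformly in $D$, and its determinant is $\Delta_D$. By \eqref{low} its inverse is also uniformly bounded there. Therefore
\[
\|W\|_*^2+\|U\|_*^2\le c\,\mathcal E,\qquad\text{and hence}\qquad\|q\|_*^2\le c\,\mathcal E .
\]
Since $\sigma'<\sigma+1$, variation of constants and the Cauchy--Schwarz inequality give
\begin{equation}\label{chi}
|U(r)|^2\le|\chi(r)|^2\le ce^{-2\sigma'r}\mathcal E,\qquad r\ge0 .
\end{equation}
By Lemma~\ref{lem1} and \eqref{vU},
\[
\|u(\cdot,t)\|^2\le c\int_{t-1}^tW(r)^2\dd r,\qquad
\|v(\cdot,t)\|^2\le\mathbf 1_{\{t<D\}}\|v_0\|^2+\max_{\max(0,t-D)\le r\le t}U(r)^2 .
\]
Both right-hand sides are at most $ce^{-2\sigma't}\mathcal E$. This proves \eqref{iss}.

\subsection{Pointwise decay of the distributed states}

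Let $\eta=0$, so that $\mathcal E=\Psi(0)$. The input $U=\chi_1$ is continuous on $\mathbb R_+$. So the claim for $v$ follows from \eqref{vU} and \eqref{chi}. For $t>D$, equation \eqref{renew} reads
\[
W(t)=U(t-D)-\int_0^1a(r)W(t-r)\dd r .
\]
The right-hand side is continuous and has modulus at most $|U(t-D)|+c\|u(\cdot,t)\|$. Thus $W(t)^2\le ce^{-2\sigma't}\Psi(0)$ for $t>D$. Since $w(x,t)=W(t+x-1)$ and $\mathcal L$ is bounded on $C[0,1]$, the claim for $u$ follows for $t>1+D$.

\subsection{Well-posedness of the closed-loop system}

By Lemma~\ref{lem1}, the closed loop is equivalent to the system
\[
W(t)=U(t-D)+\eta_{N+1}(t)-\int_0^1a(r)W(t-r)\dd r,\qquad
\chi(t)=e^{Jt}\chi(0)+\int_0^te^{J(t-r)}q(r)\dd r .
\]
Here $U=\chi_1$ for $t\ge0$, and $q$ is a linear combination of $\eta$ and of delayed or undelayed copies of $W$ and $U$. This is an affine fixed-point equation for $(W,\chi)$. In $L^2(e^{-2\mu t}\mathrm dt)$ with $\mu>0$, a delay by $h\ge0$ has norm at most $e^{-\mu h}$, and both convolutions have norm $O(1/\mu)$. For fixed $D>0$ and large $\mu$, the map is therefore a contraction on every interval $[0,t_1]$. It is also a contraction on $\mathbb R_+$ when $\eta$ has compact support. This gives existence, uniqueness, causality and the existence of the transforms used above. The proof of Theorem~\ref{thm1} is complete.\qed

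\subsection{A slowly varying delay}

The uniformity of \eqref{iss} permits the usual frozen-time argument.

\begin{corollary}\label{cor}
In Theorem~\ref{thm1} let $\eta=0$, and fix $\sigma''\in(\sigma,\sigma')$. There are $\varepsilon,M_1>0$ such that $\Psi(t)\le M_1e^{-2\sigma''t}\Psi(0)$ whenever $D$ in \eqref{line} is replaced by a Lipschitz function $D:\mathbb R_+\to(0,\oD]$ with $|\dot D|\le\varepsilon$.
\end{corollary}

\begin{proof}
Let $j\ge1$. Up to some time not exceeding $\oD$, the signal $y_j$ consists of values of $v_0$, and this piece has squared $L^2$ norm at most $\oD\|v_0\|^2$. Afterwards $y_j(t)=U(t-h_j(t))$, where $\int_{t-h_j(t)}^t\mathrm dr/D(r)=j/N$. So $h_j(t)=jD(t')/N$ for some $t'\in[t-\oD,t]$. By \eqref{renew} and \eqref{ctrl}, the function $V(t)=\max_{[0,t]}|\chi|^2$ satisfies $V(t)\le c\Psi(0)+c\int_0^tV(r)\dd r$ on bounded intervals, with $c$ independent of $D(\cdot)$. Picard iteration and Gronwall's inequality give a unique solution, with $\Psi\le c\Psi(0)$ on $[0,2\oD]$.

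For $t_0\ge2\oD$ and $t_1\ge2\oD$, let $Z(t_0)$ and $Z^*$ be the maxima of $\|u\|^2+|\chi|^2$ over $[t_0-2\oD,t_0]$ and $[t_0-2\oD,t_0+t_1]$. On $[t_0,t_0+t_1]$, the pair $(u,\chi)$ solves the loop with the constant delay $D_0=D(t_0)$, the actuator state $U(t+D_0(x-1))$, and the disturbances
\[
\eta_0=0,\qquad\eta_j(t)=U(t-h_j(t))-U(t-jD_0/N),\qquad\eta_{N+1}=\eta_N .
\]
The two arguments of $U$ differ by at most $\varepsilon t_1$. Also, $\dot U$ is a linear combination of $\chi$ and $y_0,\dots,y_N$, and $\int_t^{t+1}y_0^2\dd r=\|\mathcal L^{-1}u(\cdot,t)\|^2$. Hence
\[
\eta_j(t)^2\le\varepsilon t_1\int_{t_0-\oD}^{t_0+t_1}\dot U(r)^2\dd r\le c_1\varepsilon Z^*,
\]
where $c_1$ denotes constants that depend on $t_1$ but not on $t_0$ or $D(\cdot)$. Now \eqref{iss} gives
\[
\|u(\cdot,t)\|^2+|\chi(t)|^2\le2Me^{-2\sigma'(t-t_0)}Z(t_0)+c_1\varepsilon Z^*,\qquad t_0\le t\le t_0+t_1 .
\]
If $c_1\varepsilon\le\frac12$, it follows that $Z^*\le4MZ(t_0)$ and
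\[
Z(t_0+t_1)\le\bigl(2Me^{-2\sigma'(t_1-2\oD)}+4Mc_1\varepsilon\bigr)Z(t_0).
\]
Choose $t_1$ large and then $\varepsilon$ small, so that the bracket is at most $e^{-2\sigma''t_1}$, and iterate. Finally, $\|v(\cdot,t)\|^2\le Z(t)$ for $t\ge2\oD$.
\end{proof}

\section{The number of sensors required by linear time-invariant control}\label{s5}

In this section $\sigma=0$. Thus $\lambda_1,\dots,\lambda_n$ are the zeros of $p$ with $\Re s\ge0$, and
\[
\Theta_0=\rho+\Sigma,\qquad\Sigma=\sum_k\Re\lambda_k .
\]
Place sensors at $x=1-\xi_j$, where $0<\xi_1<\dots<\xi_N=1$. An \emph{LTI law} is a relation
\begin{equation}\label{law}
R(s)\hat U(s)+\sum_{j=1}^NC_j(s)\hat v(1-\xi_j,s)+K(s)\hat u(\cdot,s)=\hat\phi(s),
\end{equation}
where $R,C_j\in H^\infty$, $K$ is bounded and holomorphic on $\Re s>0$ with values in the dual of $C[0,1]$, and $\phi$ is a test disturbance. The law may read the whole plant state. This includes $u(1,t)=v(0,t)$, so the sensor $\xi_N=1$ is always available. The class contains all proper rational controllers, as well as predictors that integrate stored past inputs.

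For zero initial data and $\eta=0$, Lemma~\ref{lem1} gives $K\hat u=X\hat W$, where $X(s)=K(s)\mathcal L(e^{s(\cdot-1)})$ belongs to $H^\infty$. Hence
\begin{equation}\label{Dgen}
\hat U=\frac{p}{\Delta_D}\hat\phi,\qquad\hat W=\frac{e^{-sD}}{\Delta_D}\hat\phi,\qquad
\Delta_D=p\Bigl(R+\sum_{j=1}^NC_je^{-sD\xi_j}\Bigr)+Xe^{-sD}.
\end{equation}
We say that the law \emph{stabilizes uniformly} on a bounded interval $I\subset(0,\infty)$ if the $L^2$ gain from $\phi$ to $(U,u(0,\cdot))$ is bounded uniformly in $D\in I$. This means that the two transfer functions in \eqref{Dgen} are uniformly bounded on $\Re s>0$. There $|p|+|e^{-sD}|$ lies between two positive constants. So the condition is equivalent to the existence of $\delta>0$ with
\begin{equation}\label{unif}
|\Delta_D(s)|\ge\delta\qquad\text{for }\Re s>0,\ D\in I .
\end{equation}
By continuity, \eqref{unif} extends to the end points of $I$. By Lemma~\ref{lem3}, the controller \eqref{ctrl} stabilizes uniformly on $(0,\oD]$.

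Let $D_N$ be the supremum of all $\oD$ for which some LTI law with $\xi_j=j/N$ stabilizes uniformly on $(0,\oD]$.

\begin{theorem}\label{thm2}
There is an absolute constant $c_0$ such that the following statements hold for all $f$, $g$ and $N$.
\begin{itemize}
\item[(i)] For arbitrary sensor positions, an LTI law can stabilize uniformly on an interval of length $\ell$ only if $\ell\,\Sigma\le c_0N$.
\item[(ii)] For $\xi_j=j/N$, an LTI law can stabilize uniformly on $(0,\oD]$ only if $\rho\oD\le2\pi N$ and $\lambda\oD\le2N$ for every real zero $\lambda>0$ of $p$.
\item[(iii)] If $\Theta_0>0$, then
\[
\frac{N}{2\Theta_0}\le D_N\le\frac{(2\pi+c_0)N}{\Theta_0}.
\]
If $n=1$ and $\lambda_1=\lambda>0$, then $D_N=2N/\lambda$. In both cases, every $\oD$ below the stated lower value is achieved by a controller \eqref{ctrl}.
\end{itemize}
\end{theorem}

Part (iii) follows from (i), (ii) and Lemmas~\ref{lem2} and~\ref{lem3}. We prove (i) and (ii) in turn.

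\subsection{Arbitrary sensor positions}

We compare two facts. At an unstable pole, $\Delta_D$ decays exponentially in $D$. But an exponential sum with few terms and nearly imaginary exponents cannot be small on most of an interval. The second fact is the Tur\'an--Nazarov inequality \cite[Theorem~I]{Naz}: there is an absolute constant $A\ge1$ such that every $P(t)=\sum_{j=0}^Na_je^{\mu_jt}$ with $a_j,\mu_j\in\C$ satisfies
\begin{equation}\label{naz}
\sup_I|P|\le e^{|I|\max_j|\Re\mu_j|}\Bigl(\frac{A|I|}{|E|}\Bigr)^N\sup_E|P|
\end{equation}
for every bounded interval $I$ and every measurable $E\subset I$ with $|E|>0$. The two facts are linked by an integral identity of the Bode--Poisson type \cite{FL}.

\emph{Step 1: a probability measure.} Assume $\Sigma>0$ and $\ell>0$, and let $[\uD,\oD]$ be the closure of $I$. In this subsection $k$ runs over the zeros with $\Re\lambda_k>0$. Let $0<\varepsilon<\min_k\Re\lambda_k$, and put
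\[
\Sigma_\varepsilon=\sum_k(\Re\lambda_k-\varepsilon),\qquad
B(s)=\prod_k\frac{s-\lambda_k}{s+\bar\lambda_k-2\varepsilon},\qquad G=2-B-\frac1B .
\]
The zeros are symmetric under conjugation, so $\log(1/B)=2\Sigma_\varepsilon/(s-\varepsilon)+O(s^{-3})$ at infinity. Thus
\begin{equation}\label{exp}
\frac1{B(s)}=1+\frac{2\Sigma_\varepsilon}{s-\varepsilon}+\frac{2\Sigma_\varepsilon^2}{(s-\varepsilon)^2}+O(s^{-3}).
\end{equation}
The function $G=(1-B)(1-1/B)$ is $O(s^{-2})$ and equals $|1-B|^2$ on $\Re s=\varepsilon$. Let $h$ be holomorphic on $\Re s>0$, with $h=O(\log|s|)$ at infinity in $\Re s\ge\varepsilon$. Closing the contour to the right gives
\begin{equation}\label{res}
\frac1{2\pi}\int_{\mathbb R}(Gh)(\varepsilon+i\omega)\dd\omega=\sum\operatorname{Res}\frac hB ,
\end{equation}
where the sum is over the distinct zeros of $B$. By \eqref{exp}, the residues of $1/B$ sum to $2\Sigma_\varepsilon$, and those of $s/B$ sum to $2\Sigma_\varepsilon(\Sigma_\varepsilon+\varepsilon)$. Taking $h=1$ shows that $\mathrm d\nu=G(\varepsilon+i\omega)\dd\omega/(4\pi\Sigma_\varepsilon)$ is a probability measure.

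\emph{Step 2: the identity.} By \eqref{unif}, $\Delta_{\uD}/\Delta_D$ has a logarithm $h_D(s)$ that is continuous in $(s,D)$, holomorphic in $s$, and zero for $D=\uD$. Its real part is bounded. The gradient estimate for harmonic functions gives $|h_D'(s)|\le c/\Re s$. Integrating along the polygon $1\to|s|\to|s|+i\Im s\to s$ shows that $h_D=O(\log|s|)$ in $\Re s\ge\varepsilon$.

By \eqref{Dgen}, $e^{sD}\Delta_D=X+O(p)$ near $\lambda_k$. In particular $X(\lambda_k)\ne0$, and near $\lambda_k$
\[
\exp\bigl(h_D(s)-s(D-\uD)\bigr)=\frac{e^{s\uD}\Delta_{\uD}(s)}{e^{sD}\Delta_D(s)}=1+O(p(s)).
\]
At $s=\lambda_k$ the exponent lies in $2\pi i\mathbb Z$, is continuous in $D$, and vanishes for $D=\uD$. So it vanishes for all $D$, and $h_D(s)=s(D-\uD)+O(p(s))$ near $\lambda_k$. Hence $h_D/B$ has the same residues as $(D-\uD)s/B$. The real part of \eqref{res} is then
\begin{equation}\label{ident}
\int_{\mathbb R}\log\left|\frac{\Delta_{\uD}(\varepsilon+i\omega)}{\Delta_D(\varepsilon+i\omega)}\right|\dd\nu(\omega)=(D-\uD)(\Sigma_\varepsilon+\varepsilon).
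\end{equation}

\emph{Step 3: averaging over the delay.} Fix $\omega$. The function $P(D)=\Delta_D(\varepsilon+i\omega)$ is an exponential sum with at most $N+1$ terms, and the real parts of its exponents lie in $[-\varepsilon,0]$. For $r>0$ let
\[
E_r=\bigl\{D\in I:\ \log\bigl(\sup\nolimits_I|P|/|P(D)|\bigr)>\varepsilon\ell+Nr\bigr\}.
\]
By \eqref{naz}, $|E_r|\le A\ell e^{-r}$. Consequently,
\[
\frac1\ell\int_I\log\left|\frac{P(\uD)}{P(D)}\right|\dd D
\le\varepsilon\ell+N\int_0^\infty\min(1,Ae^{-r})\dd r=\varepsilon\ell+(1+\log A)N .
\]
Integrate this with respect to $\nu$ and use \eqref{ident}. Fubini's theorem applies because the logarithm is bounded. We obtain
\[
\tfrac12\ell(\Sigma_\varepsilon+\varepsilon)\le\varepsilon\ell+(1+\log A)N .
\]
Letting $\varepsilon\to0$ proves (i) with $c_0=2(1+\log A)$.

\subsection{Equally spaced sensors}

Middleton and Miller \cite{MM} replace the delay by an all-pass factor that cancels an unstable pole. We apply their idea to each of the $N$ segments. Since \eqref{law} need not roll off at high frequency, we first control the behaviour there.

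Let $\bar\tau=\oD/N$ and
\[
F(s,\zeta)=p\Bigl(R+\sum_{j=1}^NC_j\zeta^j\Bigr)+X\zeta^N .
\]
Then $F(s,0)=pR$, and $|F(s,e^{-s\tau})|\ge\delta$ for $\Re s>0$ and $0\le\tau\le\bar\tau$. On the closed unit disc, $F$ is Lipschitz in $\zeta$, uniformly in $s$. So there is $\gamma>0$ such that $|F(s,\zeta)|\ge\delta/2$ whenever
\[
|\zeta|\le1\quad\text{and}\quad|\zeta-e^{-s\tau}|\le2\gamma\ \text{ for some }\tau\in[0,\bar\tau].
\]
We call such a $\zeta$ \emph{safe for} $s$.

\emph{Step 1: high frequencies.} Let $H>0$ satisfy $e^{-H\bar\tau}\le\gamma$, and let $\Omega\ge\max(2\pi/\bar\tau,\pi H/\gamma)$. We claim that
\begin{equation}\label{hf}
F(s,\zeta)\ne0\qquad\text{for }|\zeta|\le1,\quad0<\Re s\le H,\quad|\Im s|=\Omega .
\end{equation}
Take such an $s$. As $\tau$ crosses a subinterval of $[0,\bar\tau]$ of length $2\pi/\Omega$, the point $e^{-s\tau}$ makes a full turn. Meanwhile its modulus changes by at most $2\pi H/\Omega\le2\gamma$. So the annulus $e^{-\bar\tau\Re s}\le|\zeta|\le1$ is safe. When $\Re s=H$, the rest of the disc is safe too, because it lies within $2\gamma$ of $e^{-s\bar\tau}$. Since the unit circle is always safe, Rouch\'e's theorem shows that the number of zeros of $F(s,\cdot)$ in the disc is constant on each of the two horizontal segments. It is zero at their right ends, which proves \eqref{hf}.

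\emph{Step 2: a pole on the imaginary axis.} Suppose that $p(i\omega_0)=0$ with $\omega_0\bar\tau>2\pi$, and take $\Omega\ge\omega_0$. For small $\varepsilon>0$, the unit circle is safe for every $s=\varepsilon+i\omega$ with $\omega_0\le\omega\le\Omega$. By \eqref{hf} and Rouch\'e's theorem, $F(\varepsilon+i\omega_0,\cdot)$ has no zero in the disc. The minimum modulus principle gives $|(pR)(\varepsilon+i\omega_0)|\ge\delta/2$. This is false as $\varepsilon\to0$.

\emph{Step 3: a pole $\lambda$ with $\Re\lambda>0$.} Put
\[
b(s)=\frac{\lambda-s}{\lambda+s},\quad\tau_*=\frac2\lambda\quad\text{if }\lambda\in\mathbb R;\qquad
b(s)=\frac{(\lambda-s)(\bar\lambda-s)}{(\lambda+s)(\bar\lambda+s)},\quad\tau_*=\frac{2\pi}{|\lambda|}\quad\text{otherwise}.
\]
Then $|b|\le1$ on $\C_0$, and $b(i\omega)=e^{-i\theta(\omega)}$ with $\theta$ continuous and odd. Moreover, $0\le\theta(\omega)\le\tau_*\omega$ for $\omega\ge0$. Indeed, in the first case $\theta=2\arctan(\omega/\lambda)$. In the second, $\theta=2\arg(|\lambda|^2-\omega^2+2i\omega\Re\lambda)$ is always less than $2\pi$, and it is at most $4\arctan(\omega/|\lambda|)$ for $\omega\le|\lambda|$.

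Suppose that $\tau_1=\bar\tau-\tau_*>0$. Choose $H>\Re\lambda$ with $e^{-H\tau_1}\le\gamma$, and then $\Omega>|\lambda|$ as in Step~1. For $0<\varepsilon<\Re\lambda$, let $\mathcal Q$ be the rectangle $\varepsilon\le\Re s\le H$, $|\Im s|\le\Omega$. On $\partial\mathcal Q$ we join
\[
\zeta_0(s)=b(s)e^{-s\tau_1}\qquad\text{to}\qquad\zeta_1(s)=e^{-s\bar\tau}
\]
by a homotopy $\zeta_r$, $0\le r\le1$, with values in the closed unit disc and with $F(s,\zeta_r(s))\ne0$.
\begin{itemize}
\item On the right side take $\zeta_r=(1-r)\zeta_0+r\zeta_1$. Both $\zeta_r$ and $\zeta_1$ have modulus at most $\gamma$, so $\zeta_r$ is safe.
\item On the left side take $\zeta_r=\zeta_0^{1-r}\zeta_1^r$, using the logarithms on $0\le\Re s<\Re\lambda$ that vanish at $s=0$. By the bound on $\theta$, $\zeta_r(i\omega)=e^{-i\omega\tau}$ for some $\tau\in[0,\bar\tau]$. By uniform continuity, $\zeta_r(\varepsilon+i\omega)$ is safe for all $r$ and all $|\omega|\le\Omega$ once $\varepsilon$ is small.
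\item For each horizontal side, the homotopy is now prescribed on the boundary of the square $\text{side}\times[0,1]$. Since the disc is convex, it extends continuously to the square with values in the disc. There $F\neq0$ by \eqref{hf}.
\end{itemize}
By the argument principle, $F(s,\zeta_0(s))$ has as many zeros in $\mathcal Q$ as $F(s,\zeta_1(s))=\Delta_{\oD}(s)$, namely none. But $F(\lambda,\zeta_0(\lambda))=p(\lambda)R(\lambda)=0$. This contradiction shows that $\bar\tau\le\tau_*$. Steps~2 and~3 prove (ii) and complete the proof of Theorem~\ref{thm2}.\qed

\section{Example}\label{s6}

Let $f=0$ and $g=2$. Then $l=-2$ and $p(s)=1-2(1-e^{-s})/s$. Since $p(0)=-1$, there is a positive zero, $\lambda\approx1.5936$. The nonzero zeros of $p$ are fixed points of $s\mapsto2(1-e^{-s})$, which is a bounded holomorphic self-map of the open right half-plane. By the Schwarz--Pick lemma, $\lambda$ is the only fixed point there, and it is a simple zero. A fixed point $i\omega$ requires $\cos\omega=1$ and hence $\omega=0$. So $n=1$, and Theorem~\ref{thm2} gives
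\[
D_N=2N/\lambda\approx1.255\,N .
\]
Take $\oD=4$. Since $D_3\approx3.76$, no LTI law with three or fewer equally spaced sensors stabilizes uniformly on $(0,4]$, even if it reads the whole plant state. Four sensors suffice. In \eqref{pair} take $\varepsilon=\frac14$, for which $\tau_\varepsilon\approx1.71>\lambda\oD/4$. Undoing the scaling gives the admissible pair
\[
\alpha(s)=(s-\lambda)(s+4\lambda),\qquad\beta(s)=\tfrac14\sqrt{257}\,\lambda(s+\lambda).
\]
The resulting controller \eqref{ctrl} reads $u(0,t)$ and the values of $v$ at $x=0,\frac14,\frac12,\frac34$. It stabilizes the plant exponentially for every $D\in(0,4]$.

\section{Conclusion}\label{s7}

For a first-order hyperbolic PIDE with known coefficients and a known upper bound on the input delay, finitely many values of the actuator state can replace delay adaptation. A fixed finite-dimensional linear controller then gives exponential input-to-state stability at any prescribed rate. For uniform LTI stabilization with $N$ equally spaced sensors, the supremal delay bound is of order $N/\Theta_0$. It equals $2N/\lambda$ when the only pole in the closed right half-plane is a simple pole $\lambda>0$.

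Two questions remain. The lower bounds on $N$ do not address the dependence on a prescribed rate $\sigma>0$. For uneven placements they involve $\Sigma$ but not $\rho$, so such placements might save sensors when the unstable poles are fast and close to the imaginary axis.

\end{document}
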